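\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Well-Posed Semiglobal Boundary Stabilization of Convection-Reaction-Diffusion PDEs:\\ A Sharp Threshold for Power Laws that Blow Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $u_t=\epsilon u_{xx}+C(u)_x+R(u)$ with one Dirichlet input. The Cardano-Lyapunov design of Belhadjoudja, Krsti\'c, Maghenem and Witrant makes the $L^2$ norm decrease along regular closed-loop solutions, but leaves their existence open. We assume that $R$ is superlinear and increasing for large $|u|$, and that $C$ satisfies a symmetry and size condition relative to $R$. For every $H^1$ ball of initial states and every decay rate, we construct a bounded static feedback, Lipschitz on $L^2$, whose closed-loop solutions exist for all time, are unique, and decay at that rate. For $R(u)=\lambda|u|^{p-1}u$, with $\lambda>0$ and $p$ larger than the degree of $C$, we determine exactly when this is possible for each of the three convections of the Cardano-Lyapunov design. It is always possible for $C(u)=u$, and never for $C(u)=u^3$. For $C(u)=\pm u^2$, it is possible if and only if $p>3$, or $p=3$ and $\lambda\epsilon>1/2$. Below this threshold, some smooth initial state blows up under every input.
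\end{abstract}

\section{Introduction and Main Results}

\subsection{The Cardano-Lyapunov formula}

Belhadjoudja, Krsti\'c, Maghenem and Witrant study in their 2024 paper \cite{BKMW} the convection-reaction-diffusion (CRD) system
\begin{equation}\label{pde}
u_t=\epsilon u_{xx}+C(u)_x+R(u)\quad(0<x<1),\qquad u(0,t)=v(t),\quad u(1,t)=0,
\end{equation}
where $\epsilon>0$, $R(0)=0$, and $v$ is the input. They treat flow convection $C(u)=\pm u^2$, counter-convection $C(u)=u$, and Buckmaster convection $C(u)=u^3$. In these cases the derivative of $V(u):=\frac12\int_0^1u^2dx$ is a polynomial in $v$. Extending Sontag's formula \cite{Sontag}, they solve a polynomial equation for $v$ and obtain \cite[Theorem 1]{BKMW} a continuous function of $V$, $u_x(0)$ and $\int_0^1(uR(u)-\epsilon u_x^2)dx$ under which every regular closed-loop solution satisfies
\begin{equation}\label{decrease}
\dot V\le-\alpha_0(V)
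\end{equation}
for a prescribed $\alpha_0$ of class $\mathcal K$. Inverse optimality is studied in \cite{BKMW2}.

That theorem does not assert that closed-loop solutions exist, and \cite[Remark 2]{BKMW} identifies well-posedness as an open question. Bounded inputs and combinations of flow convection with counter-convection are listed there as further problems. In \cite{BMWK}, the same authors prove well-posedness for Neumann-type cubic controllers, for initial states below a size determined by the plant.

\subsection{Going beyond conditional stability: Framework}

We ask for which $C$ and $R$ a feedback can be found whose closed-loop solutions exist and decay from initial states of any prescribed size.

Throughout, $C\in C^2(\mathbb R)$, $R\in C^1(\mathbb R)$, $R(0)=0$, and $R'$ is locally H\"older continuous with exponent $\alpha\in(0,1]$. We write $\|\cdot\|_\ell$ for the norm of $L^\ell(0,1)$. Inputs are measurable and locally bounded. A \emph{solution} on $[0,T]$ is a bounded function $u\in C([0,T];L^2)$ that satisfies \eqref{pde} in the mild sense, that is, through the variation of constants formula for the Dirichlet heat kernel. For a given input and initial state $u_0\in L^\infty$, the maximal solution is unique, and it is either global or blows up in $L^\infty$. It is classical for $x>0$ and $t>0$, and up to $x=0$ for $t>0$ if $v$ is smooth. We use the comparison principle and standard parabolic estimates \cite{LSU} freely. Let
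\[
\mathcal B_M:=\{u_0\in H^1(0,1):\ u_0(1)=0,\ \|u_0'\|_2\le M\}.
\]

\begin{definition}\label{def}
System \eqref{pde} is \emph{semiglobally stabilizable} if, for all $M,\gamma_0>0$, there exist $K>0$ and a bounded Lipschitz map $k:L^2(0,1)\to\mathbb R$, with $k(0)=0$, such that the following holds under the feedback $v(t)=k(u(t))$. Each $u_0\in\mathcal B_M$ generates exactly one solution. This solution is global, and classical on $[0,1]\times(0,\infty)$. Any two such solutions satisfy
\begin{equation}\label{contract}
\|u(t)-\tilde u(t)\|_\ell\le Ke^{-\gamma_0t}\|u_0-\tilde u_0\|_\ell,\qquad t\ge0,\quad \ell\in\{2,\infty\}.
\end{equation}
\end{definition}

No compatibility between $u_0(0)$ and $k(u_0)$ is required. Taking $\tilde u=0$ gives $V(u(t))\le K^2e^{-2\gamma_0t}V(u_0)$.

Our feedback is a nonlinear pole placement. We take $N$ large and two rates $\gamma<\mu$ between the decay rates of the $N$th and $(N+1)$st modes of the linearized open loop. We prove that, for each $u_0\in\mathcal B_M$, exactly one polynomial $P_{u_0}$ of degree less than $N$ has the property that the input $P_{u_0}(t)e^{-\mu t}$ produces a global solution of size $O(e^{-\gamma t})$. Inputs of this form are preserved by time shifts. Hence they are generated by the static law
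\begin{equation}\label{law}
\boxed{k(u_0):=P_{u_0}(0).}
\end{equation}

\subsection{Going beyond conditional stability: Motivation}

The motivating example of \cite{BKMW} is
\begin{equation}\label{example}
u_t=\epsilon u_{xx}-(u^2)_x+\lambda u^3,\qquad\lambda>0.
\end{equation}
Here the degree of the reaction exceeds that of the convection, and large open-loop solutions blow up \cite{LPSS}. Nonlinear backstepping \cite{VK} does not cover nonlinear convection. The global design of \cite{KK} needs a reaction that damps large states. For some one-signed reactions, no localized control prevents blow-up \cite{FCZ}.

More is known without convection. Coron and Tr\'elat \cite{CT} control between steady states that are joined by a path of steady states. Cazenave, Dickstein, Naumkin and Weissler \cite{CDNW} find global sign-changing self-similar solutions with large positive singular data, which suggests that oscillations can prevent blow-up. The closest result to ours is the recent theorem of L\"u and Wang \cite{LW}: for the heat equation with a cubic source, a bounded open-loop Dirichlet input steers any bounded state to any bounded trajectory in any positive time. For $C=0$ and $R(u)=u^3$, the fact that large states can be brought to rest is therefore theirs, in a stronger, exact form.

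The present paper concerns nonlinear convection and static Lipschitz feedback. The convection in \eqref{example} is not a lower-order term, because it scales like the diffusion and the reaction. We find that its size decides whether stabilization is possible.

\subsection{Main results}

\begin{assumption}\label{ass}
(i) $R(s)/s\to+\infty$ as $|s|\to\infty$, and $R'(s)\ge0$ for large $|s|$.

(ii) There are a positive primitive $G$ of $R$ and a function $H\in C^2(0,\infty)$ such that $C-H(\sqrt{2G})$ is globally Lipschitz and
\[
\limsup_{q\to\infty}|H'(q)|<2\sqrt\epsilon,\qquad \limsup_{q\to\infty}q|H''(q)|<\infty .
\]
\end{assumption}

\begin{theorem}\label{thm1}
Under Assumption \ref{ass}, system \eqref{pde} is semiglobally stabilizable.
\end{theorem}

If $C'$ is bounded, then (ii) holds with $H=0$. The assumption also holds for $C(s)=\kappa_1s+\kappa_2s^2$ and any polynomial $R$ of odd degree $p\ge3$ with leading coefficient $\lambda>0$, provided that $\kappa_2^2<2\lambda\epsilon$ when $p=3$. Indeed, for $H(q)=\kappa_2\big(\frac{p+1}{2\lambda}q^2\big)^{2/(p+1)}$, the derivative of $H(\sqrt{2G(s)})$ is $2\kappa_2s+O(1)$.

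The next theorem shows that the constant $2\sqrt\epsilon$ and the strict inequality in (ii) are sharp. Its three cases contain the three convections of \cite{BKMW}.

\begin{theorem}\label{thm2}
Let $R(u)=\lambda|u|^{p-1}u$ with $\lambda>0$.
\begin{enumerate}
\item[(a)] If $C(u)=\kappa u$, with $\kappa\in\mathbb R$ and $p>1$, then \eqref{pde} is semiglobally stabilizable.
\item[(b)] If $C(u)=\kappa|u|^m$, with $\kappa\ne0$ and $p>m\ge2$, then \eqref{pde} is semiglobally stabilizable if and only if
\begin{equation}\label{threshold}
p>2m-1,\qquad\text{or}\qquad p=2m-1\ \text{ and }\ m\kappa^2<4\lambda\epsilon .
\end{equation}
\item[(c)] If $C(u)=\kappa|u|^{m-1}u$, with $\kappa>0$ and $p>m>2$, then \eqref{pde} is not semiglobally stabilizable.
\end{enumerate}
If \eqref{threshold} fails in case (b) or (c), some $u_0\in C_c^\infty(0,1)$ blows up in finite time under every input. If \eqref{threshold} holds in case (c), there is $u_0\in H_0^1(0,1)$ such that, under every input, $\|u(t)\|_\infty\ge1$ as long as the solution exists.
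\end{theorem}

\begin{remark}
Compared with \cite{BKMW}, we restrict the reaction, our feedback depends on $M$ and has no closed form, and \eqref{contract} allows an overshoot. Theorem \ref{thm2} shows that some restriction on the reaction is necessary. The overshoot is necessary too. Under Assumption \ref{ass}(i), a large multiple $u_0$ of a nonzero function in $C_c^\infty(0,1)$ satisfies
\[
I_0:=\int_0^1\big(u_0R(u_0)-\epsilon u_0'^2\big)dx>0.
\]
Take $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on the support of $u_0$. Under any input, $\frac12\int\zeta u^2dx$ is at most $V(u(t))$. At $t=0$ it equals $V(u_0)$ and, by interior regularity, has derivative $I_0$. Thus no solution starting at $u_0$ satisfies \eqref{decrease}.
\end{remark}

Section \ref{sec2} proves Theorem \ref{thm1}, Section \ref{sec3} proves Theorem \ref{thm2}, and Section \ref{sec4} returns to \eqref{example}.

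\section{Construction of the Controller}\label{sec2}

We obtain $P_{u_0}$ by a degree argument, so the main task is an a priori estimate. We first build Lyapunov functionals from the steady states. We then show that, for large $N$, our inputs cannot sustain $N+1$ tall humps of alternating sign. This prevents a decaying solution from lingering near a nonzero steady state and leads to the estimate.

By rescaling time we assume $\epsilon=1$. This divides $C$ and $R$ by $\epsilon$ and replaces $H(q)$ by $H(\sqrt\epsilon q)/\epsilon$. Set
\[
c:=C',\qquad f(s,\xi):=c(s)\xi+R(s),
\]
so that $u_t=u_{xx}+f(u,u_x)$. A \emph{steady state} is a solution of $W''+f(W,W')=0$, with no boundary condition imposed. The letter $K$ denotes constants that may change from line to line, and $a\asymp b$ means $b/K\le a\le Kb$.

For continuous $w$ and $B\ge0$, let $z_B(w)$ be the supremum of the $j$ for which there are points $x_0<\dots<x_j$ where $|w|>B$ and the signs of $w$ alternate. It is $0$ if $|w|\le B$ everywhere. It is lower semicontinuous under pointwise convergence, and $z:=z_0$ counts sign changes. We use two classical facts.

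\emph{Sturm's principle} \cite{Matano82}. Let $d$ be continuous on $[a,b]\times[t_1,t_2]$, and suppose that every component of $\{d>0\}$ and of $\{d<0\}$ meets the parabolic boundary. Then any alternating sequence of signs taken by $d(\cdot,t_2)$ is also taken, in the same order, along the parabolic boundary traversed from $(a,t_2)$ to $(b,t_2)$. The reason is that paths in components of opposite signs cannot cross. By the maximum principle, the hypothesis holds if $d_t=d_{xx}+b_1d_x+b_0d$ with bounded $b_0,b_1$.

\emph{Remez's inequality} \cite{BE}. If $P$ is a polynomial of degree at most $n$, and $I'$ is a subset of positive measure of an interval $I$, then $\sup_I|P|\le(4|I|/|I'|)^n\sup_{I'}|P|$.

\subsection{The amplitude of a profile}

\begin{lemma}\label{lem1}
There is a positive $r\in C^1(\mathbb R^2)$ such that
\begin{equation}\label{r}
r(s,\xi)^2\asymp G(s)+\xi^2,\qquad |r_\xi|\le K,\qquad|\xi r_s-fr_\xi|\le Kr .
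\end{equation}
Every steady state $W$ extends to $[0,1]$ and satisfies there, uniformly in $W$,
\begin{equation}\label{flow}
r(W(x),W'(x))\asymp r(W(0),W'(0)),\qquad\Big|\int_0^xc(W(y))\,dy\Big|\le K.
\end{equation}
\end{lemma}

\begin{proof}
After multiplying $H'$ by a cutoff that vanishes on a long bounded interval, we may assume that $\eta:=H'$ satisfies $\sup|\eta|<2$ and $\sup|q\eta'(q)|<\infty$. We use the variable $q=Q(s):=\sqrt{2G(s)}$, which is classical for Li\'enard equations. We have $R=QQ'$ and $c=\eta(Q)Q'+c_1$ with $c_1$ bounded. On functions of $(q,\xi)$, the steady-state vector field $Z:=\xi\partial_s-f\partial_\xi$ acts as
\[
Z=Q'(s)Z_0-c_1(s)\xi\partial_\xi,\qquad Z_0:=\xi\partial_q-(q+\eta(q)\xi)\partial_\xi .
\]
Write $q=e^a\sin\theta$ and $\xi=e^a\cos\theta$, with $0<\theta<\pi$. Then
\[
Z_0a=-\eta\cos^2\theta,\qquad Z_0\theta=\omega:=1+\eta\sin\theta\cos\theta\ge1-\tfrac12\sup|\eta|>0 .
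\]
The orbits of $Z_0$ are thus the solutions of $da/d\theta=-\eta\cos^2\theta/\omega$. For a given point, let $a_0$ be the value of $a$ at $\theta=\pi/2$ on its orbit. Let $b$ be the integral of $(\eta/\omega)d\theta$ along this orbit, from $\pi/2$ to the point. Then $Z_0a_0=0$ and $Z_0b=\eta$.

The function $\eta/\omega$ and its derivative in $a$ are bounded. By Gronwall's inequality, $a_0-a$, $b$, $\partial_aa_0$ and $\partial_ab$ are bounded. The equations $Z_0a_0=0$ and $Z_0b=\eta$ then bound $\partial_\theta a_0$ and $\partial_\theta b$. Put $r:=e^{a_0}$. Since $|a_\xi|,|\theta_\xi|\le e^{-a}$, we get $|r_\xi|\le K$ and $|\xi b_\xi|\le K$. Hence
\[
Zr=-c_1\xi r_\xi=O(r),\qquad Zb=\eta Q'-c_1\xi b_\xi=c+O(1).
\]
This proves \eqref{r}. Since $r$ is proper and $b$ is bounded, integration along $W$ proves the rest.
\end{proof}

By Assumption \ref{ass}, we have $G(s)/s^2\to\infty$ and
\begin{equation}\label{growth}
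1+|s|+|\xi|+|C(s)|\le Kr(s,\xi),\qquad G(s)\le K+|sR(s)|.
\end{equation}
For $w\in C^2[0,1]$, let $\bar r(w):=\max_xr(w,w')$. By \eqref{r},
\begin{equation}\label{rx}
\Big|\frac d{dx}r(w,w')\Big|\le Kr(w,w')+K|w''+f(w,w')|.
\end{equation}
The next lemma says that a large profile with few oscillations is far from steady.

\begin{lemma}\label{lem2}
For all $n$ and $B$ there is $K$ such that every $w\in C^2[0,1]$ with $z_B(w)\le n$ satisfies
\[
\bar r(w)\le K\big(1+\|w''+f(w,w')\|_1\big).
\]
\end{lemma}

\begin{proof}
Put $g:=w''+f(w,w')$ and $\bar r:=\bar r(w)$. We may assume $\|g\|_1\le\bar r$. The symbols $O$ and $o$ refer to $\bar r\to\infty$, uniformly in $w$. We have $\|w\|_\infty=o(\bar r)$, $|w'|+|C(w)|=O(\bar r)$, and
\begin{equation}\label{lienard}
(w'+C(w))'=g-R(w).
\end{equation}
Split $[0,1]$ into at most $n+1$ intervals, on each of which $w\ge-B$ or $w\le B$. On each interval, $R(w)$ is bounded on one side by a constant, and its integral is $O(\bar r)$ by \eqref{lienard}. Thus $\|R(w)\|_1=O(\bar r)$, and \eqref{growth} gives $\int G(w)=o(\bar r^2)$. Multiplying \eqref{lienard} by $w$ gives
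\[
\int_0^1w'^2=\big[w(w'+C(w))\big]_0^1-\int_{w(0)}^{w(1)}C(s)\,ds+\int_0^1w(R(w)-g)=o(\bar r^2).
\]
Therefore $\min_xr(w,w')=o(\bar r)$. On the other hand, \eqref{rx} gives $\bar r\le K(\min_xr(w,w')+\|g\|_1)$. So $\bar r\le2K\|g\|_1$ once $\bar r$ is large.
\end{proof}

\subsection{Two Lyapunov functionals}

We follow the construction of Zelenyak and Matano \cite{Zelenyak,Matano88}; see also \cite{FGR}. Given a $C^1$ function $\psi\ge0$, set
\begin{equation}\label{rho}
\rho(x,s,\xi):=\psi\big(r(W(0),W'(0))\big)\exp\int_0^xc(W(y))\,dy,
\end{equation}
where $W$ is the steady state with $W(x)=s$ and $W'(x)=\xi$. Then $\rho\in C^1$, and differentiation along $W$ gives
\begin{equation}\label{liouville}
\rho_x+\xi\rho_s=(f\rho)_\xi .
\end{equation}
Define
\begin{align*}
L^E(x,s,\xi)&:=\int_0^\xi(\xi-\zeta)\rho(x,s,\zeta)\,d\zeta-\int_0^s\rho(x,s',0)R(s')\,ds',\\
L^J(x,s,\xi)&:=\frac12\int_{\mathbb R}|\xi-\zeta|\rho(x,s,\zeta)\,d\zeta,
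\end{align*}
the second only for compactly supported $\psi$. Let $E(w)$ and $J(w)$ be the integrals of $L^E(x,w,w')$ and $L^J(x,w,w')$ over $[0,1]$. By \eqref{liouville}, both choices of $L$ satisfy
\[
L_{\xi\xi}=\rho,\qquad L_s-L_{x\xi}-\xi L_{s\xi}=-f\rho.
\]
For a smooth input and $t>0$, integration by parts therefore gives
\begin{equation}\label{diss}
\frac d{dt}\int_0^1L(x,u,u_x)\,dx=-\int_0^1\rho\,u_t^2\,dx-L_\xi(0,v,u_x(0,t))\,\dot v .
\end{equation}

The functional $J$ is a Kac--Rice type average of the number of intersections with steady states, and it controls $z_B$. To see this, choose $B$ so that $\rho=0$ for $|s|+|\xi|\ge B$, and put
\[
S(x,s):=\frac12\int_{-\infty}^s\int_{\mathbb R}\rho(x,s',\zeta)\,d\zeta\,ds'.
\]
By \eqref{liouville}, $S_x=-\frac12\int\zeta\rho\,d\zeta$. Hence $S=0$ for $s\le-B$, and $S$ equals a constant $S_*$, independent of $x$, for $s\ge B$. Moreover,
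\[
\Big|\frac d{dx}S(x,w(x))\Big|\le L^J(x,w,w'),\qquad|L^J_\xi|\le S_s.
\]
The first inequality gives $J(w)\ge S_*z_B(w)$. With the second and \eqref{diss}, we obtain
\begin{equation}\label{count}
S_*z_B(u(T))+\int_{t_1}^T\!\!\int_0^1\rho\,u_t^2\le J(u(t_1))+\int_{t_1}^T\Big|\frac d{dt}S(0,v(t))\Big|dt .
\end{equation}

\subsection{Upperbounding the number of humps}

Let $A:=\partial_x^2+c(0)\partial_x+R'(0)$, with zero Dirichlet conditions. It is self-adjoint for $\langle w,\tilde w\rangle:=\int_0^1w\tilde we^{c(0)x}dx$, and $Ae_j=-\nu_je_j$ for
\[
e_j:=\sqrt2e^{-c(0)x/2}\sin j\pi x,\qquad\nu_j:=j^2\pi^2+\tfrac14c(0)^2-R'(0).
\]
Let $\gamma<\mu<\gamma'$ divide $[\nu_N,\nu_{N+1}]$ into four equal parts. We only consider $N$ so large that
\[
\gamma\ge\gamma_0,\qquad\mu\ge N^2,\qquad\gamma'\le(1+\alpha)\gamma .
\]
Our space of inputs is
\[
X:=\{P(t)e^{-\mu t}:\deg P<N\},\qquad\|v\|_X:=\sup_{t\ge0}|v(t)|+\int_0^\infty|\dot v|\,dt .
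\]
A nonzero $v\in X$ has at most $N-1$ zeros. Since $\dot v\in X$, it has at most $N$ intervals of monotonicity. Thus the last term in \eqref{count} is at most $NS_*$.

The state $u_0\in\mathcal B_M$ need not match $v(0)$. Replace it on $[0,\delta]$ by the affine function joining $v(0)$ to $u_0(\delta)$, and call the resulting solution \emph{prepared}. Prepared solutions are continuous in $H^1$ up to $t=0$, so \eqref{diss} can be integrated from $0$. If the original solution exists on $[0,T]$, then so do the prepared ones for small $\delta$, and they converge to it in $C^{2,1}([0,1]\times[\tau,T])$ for every $\tau>0$. Indeed, they have a common bound for a short time by comparison, they converge there in $L^2$, and parabolic estimates and continuous dependence apply afterwards.

\begin{lemma}\label{lem3}
Given $M$, there are $B,t_0,N_0>0$ with the following property. For each $N\ge N_0$ there is $n$ such that every solution with $u_0\in\mathcal B_M$ and $v\in X$ satisfies, as long as it exists,
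\[
z_B(u(t))\le n\quad\text{for }t>0,\qquad z_B(u(t))\le N-1\quad\text{for }t\ge t_0 .
\]
\end{lemma}

\begin{proof}
By lower semicontinuity, it suffices to treat prepared solutions. In this proof, $K$ may depend on $M$, but not on $N$ or on the parameter $\Lambda\ge2$ below.

\emph{Step 1: a logarithmic bound.} Take $\psi(r)=\chi(r/\Lambda)r^{-2}$, where $\chi$ is a fixed compactly supported cutoff equal to $1$ on a sufficiently long interval starting at $0$. By \eqref{flow} and \eqref{growth},
\[
\rho\le Kr^{-2},\qquad\rho\ge r^{-2}/K\ \text{ if }r\le\Lambda,\qquad\rho=0\ \text{ if }|s|+|\xi|\ge B:=K\Lambda .
\]
It follows that
\[
L^J(x,s,\xi)\le K\frac{|\xi|}{1+|s|}\mathbf 1_{\{|s|\le B\}}+K\ln\Lambda .
\]
The initial state is monotone on $[0,\delta]$ and has variation at most $M$ on $[\delta,1]$. So $J(u(0))\le K\ln\Lambda$, and \eqref{count} gives
\begin{equation}\label{log}
S_*\big(z_B(u(T))-N\big)+\int_0^T\!\!\int_0^1\rho\,u_t^2\le K\ln\Lambda .
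\end{equation}
This proves the first assertion for any fixed $\Lambda$.

Choose $\Gamma>0$ with $|R(s)|\le\Gamma|s|$ for $|s|\le2M$, and put $t_0:=(\ln2)/\Gamma$. For the rest of the proof, suppose that $z_B(u(T))\ge N$ for some $T\ge t_0$.

\emph{Step 2: a low critical point.} We claim that, for almost every $t\in(0,t_0)$, there is a point where $u_x(x,t)=0$ and $|u(x,t)|\le2M$.

The function $h(t):=Me^{\Gamma t}$ is a supersolution on $[0,t_0]$, and $-h$ is a subsolution. If $v=0$, the claim follows by comparison and Rolle's theorem. Otherwise, take $t$ with $v(t)\ne0$ and suppose that there is no such point. Then the zeros of $u(t)$ are simple. Its nodal intervals $I_0,\dots,I_j$, listed from the left, alternate in sign, and each of $I_1,\dots,I_j$ contains a point where $|u|>2M$.

By comparison, Sturm's principle applies on $[0,1]\times[0,t]$ to
\[
d:=\max(u-h,0)+\min(u+h,0).
\]
This function vanishes on $x=1$. At time $0$, it has the sign of $v(0)$ wherever it is nonzero. Hence there are times $t\ge\tau_1>\dots>\tau_j\ge0$ such that $v(\tau_i)$ has the sign of $u(t)$ on $I_i$. Since $v(t)$ has the sign of $u(t)$ on $I_0$, the input changes sign at least $j$ times on $[0,t]$. It therefore changes sign at most $N-1-j$ times on $[t,T]$. Sturm's principle for $u$ on $[t,T]$ gives $z(u(T))\le N-1$, a contradiction.

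\emph{Step 3: the amplitude is mostly below $\Lambda$.} This step adapts the length--area argument of conformal mapping. Let $r_0:=\max_{|s|\le2M}r(s,0)$ and $\Lambda>r_0$. Consider a time $t$ as in Step 2 with $\bar r(u(t))\ge\Lambda$. On some interval, $r(u,u_x)$ passes from $r_0$ to $\Lambda$ without exceeding $\Lambda$. Dividing \eqref{rx} by $r$ and integrating there, we find
\[
\ln\frac\Lambda{r_0}\le K+K\Big(\int_0^1\rho\,u_t^2\,dx\Big)^{1/2}.
\]
For large $\Lambda$, this gives $\int_0^1\rho u_t^2\ge(\ln\Lambda)^2/K$. By \eqref{log}, such times have measure at most $K/\ln\Lambda$. Fix $\Lambda$, independently of $N$, so that this measure is at most $t_0/8$. This also fixes $B$ and $S_*>0$.

\emph{Step 4: the input ends too early.} By Step 3, $|v|\le B$ on a subset of $(0,t_0/4)$ of measure at least $t_0/8$. Apply Remez's inequality on $[0,t]$ to the polynomial part of $v$. For $t\ge t_0/2$, it gives
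\[
|v(t)|\le B(32t/t_0)^{N-1}e^{\mu t_0/4-\mu t}\le Be^{(32N/t_0-N^2/2)t}.
\]
Thus $|v|\le\delta_N$ on $[t_0/2,\infty)$, where $\delta_N\to0$ as $N\to\infty$. Step 3 also provides $t_1\in(t_0/2,t_0)$ with $\bar r(u(t_1))<\Lambda$, and then $J(u(t_1))\le K\Lambda$. Since $S_s\le K$, inequality \eqref{count} on $[t_1,T]$ gives
\[
S_*N\le K\Lambda+KN\delta_N.
\]
This is false for all $N$ beyond some $N_0$ that depends only on $M$.
\end{proof}

We now fix $M$, then $B$ and $t_0$, and finally $N\ge N_0$ so large that
\begin{equation}\label{tall}
z_B(W)\ge N\quad\text{for every steady state with }W(0)=W(1)=0\text{ and }z(W)\ge N .
\end{equation}
This is possible for the following reason. If one hump of $W$ has height at most $B$, then \eqref{flow} bounds $W$ in terms of $B$. Then $W$ solves a linear equation whose coefficients $c(W)$ and $R(W)/W$ are bounded in terms of $B$, so the same is true of its number of zeros. From here on, constants may depend on $M$ and $N$.

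\subsection{Fast solutions and their Lipschitz dependence}

For $\ell\in\{2,\infty\}$, let $Y_{\ell,\beta}$ be the Banach space with norm $\|u\|_{\ell,\beta}:=\operatorname{ess\,sup}_{t>0}e^{\beta t}\|u(t)\|_\ell$. We call a global solution of \eqref{pde} \emph{fast} if its input is in $X$ and $u\in Y_{\infty,\gamma}$. Consider first the linear problem
\begin{equation}\label{linear}
u_t=Au+g_0+\partial_xg_1,\qquad u(0,t)=v(t),\quad u(1,t)=0,\quad u(\cdot,0)=u_0,
\end{equation}
where $A$ stands for the differential expression.

\begin{lemma}\label{lem4}
Let $\beta\in\{\gamma,\gamma'\}$, $u_0\in L^\ell$ and $g=(g_0,g_1)\in Y_{\ell,\beta}^2$. There is exactly one $v\in X$ for which the solution of \eqref{linear} lies in $Y_{\ell,\gamma}$. This solution, denoted by $\mathcal T(u_0,g)$, is linear in $(u_0,g)$ and satisfies
\begin{equation}\label{linest}
\|v\|_X+\|u\|_{\ell,\gamma}\le K(\|u_0\|_\ell+\|g\|_{\ell,\beta}).
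\end{equation}
The map $\mathcal T(0,\cdot):Y_{\ell,\gamma'}^2\to Y_{\ell,\gamma}$ is compact. If $\beta=\gamma'$ and $v\ne0$, then $u(t)/v(t)$ converges in $L^\ell$, as $t\to\infty$, to a function with $N$ sign changes.
\end{lemma}

\begin{proof}
Let $\phi_\mu$ solve $A\phi=-\mu\phi$ with $\phi(0)=1$ and $\phi(1)=0$. Explicitly,
\[
\phi_\mu(x)=e^{-c(0)x/2}\,\frac{\sin\vartheta(1-x)}{\sin\vartheta}\quad\text{for some }\vartheta\in(N\pi,(N+1)\pi),
\]
so $z(\phi_\mu)=N$. For $v=\sum_{i<N}a_it^ie^{-\mu t}$, the function
\[
\Phi v:=\sum_{i<N}a_i(-\partial_\mu)^i\big(e^{-\mu t}\phi_\mu\big)
\]
solves the equation and boundary conditions in \eqref{linear} with $g=0$. Green's formula gives $\langle\phi_\mu,e_j\rangle=-e_j'(0)/(\mu-\nu_j)$. Hence
\[
\langle(\Phi v)(0),e_j\rangle=-e_j'(0)\sum_{i<N}\frac{i!\,a_i}{(\mu-\nu_j)^{i+1}} .
\]
Let $\Pi$ be the spectral projection onto $e_1,\dots,e_N$. By Vandermonde's determinant, $v\mapsto\Pi(\Phi v)(0)$ is a bijection from $X$ onto the range of $\Pi$.

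The function $w:=u-\Phi v$ has zero boundary values. Write $\tilde g:=g_0+\partial_xg_1$. Since $\gamma>\nu_N$, we have $\Pi w=O(e^{-\gamma t})$ if and only if
\[
\Pi w(t)=-\int_t^\infty e^{(t-\tau)A}\Pi\tilde g(\tau)\,d\tau .
\]
This holds for all $t$ if it holds at $t=0$, and the condition at $t=0$ determines $v$. On $L^\ell$, the operators $e^{tA}(I-\Pi)$ and $e^{tA}(I-\Pi)\partial_x$ have norms at most $Ke^{-\nu_{N+1}t}$ and $K(1+t^{-1/2})e^{-\nu_{N+1}t}$. As $\nu_N<\beta<\nu_{N+1}$, we obtain
\begin{equation}\label{west}
\|v\|_X+\|w\|_{\ell,\beta}\le K(\|u_0\|_\ell+\|g\|_{\ell,\beta}).
\end{equation}
This implies \eqref{linest}, because $\mu>\gamma$. If $\beta=\gamma'>\mu$ and $v\ne0$, then $w(t)/v(t)\to0$ and $(\Phi v)(t)/v(t)\to\phi_\mu$.

Finally, on a bounded time interval, $\mathcal T(0,\cdot)$ is the sum of a map of finite rank and the Duhamel integral of $\tilde g$. The latter is compact into $C([0,T];L^\ell)$ by parabolic smoothing. By \eqref{west} with $\beta=\gamma'$, the tails are uniformly small in $Y_{\ell,\gamma}$.
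\end{proof}

Put $F(s):=\big(R(s)-R'(0)s,\ C(s)-C(0)-c(0)s\big)$. On bounded sets, $|F'(s)|\le K|s|^\alpha$. The fast solutions with initial state $u_0$ are exactly the fixed points in $Y_{\infty,\gamma}$ of
\begin{equation}\label{fixed}
u=\mathcal T(u_0,F(u)).
\end{equation}

\begin{lemma}\label{lem5}
For each $K_*$ there is $K$ such that any two fast solutions with $\|u\|_{\infty,\gamma},\|\tilde u\|_{\infty,\gamma}\le K_*$ satisfy
\[
\|v-\tilde v\|_X+\|u-\tilde u\|_{\ell,\gamma}\le K\|u_0-\tilde u_0\|_\ell,\qquad\ell\in\{2,\infty\}.
\]
In particular, each initial state has at most one fast solution.
\end{lemma}

\begin{proof}
The difference $d=u-\tilde u$ satisfies $d=\mathcal T(d(0),bd)$, where $b:=\int_0^1F'(\tilde u+\theta d)\,d\theta$ and $\|b\|_{\infty,\alpha\gamma}\le K$. Thus $\|bd\|_{\ell,\gamma'}\le K\|d\|_{\ell,\gamma}$. By \eqref{linest}, it suffices to estimate $\|d\|_{\ell,\gamma}$.

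If the estimate fails, normalization gives $d_i=\mathcal T(d_i(0),b_id_i)$ with $\|d_i\|_{\ell,\gamma}=1$ and $\|d_i(0)\|_\ell\to0$. By Lemma \ref{lem4}, along a subsequence, $d_i\to d$ in $Y_{\ell,\gamma}$, the inputs converge to some $v\in X$, and $b_i\to b$ weakly-$*$. Passing to the limit in \eqref{linear} gives $d=\mathcal T(0,bd)$ with input $v$. Since $d\ne0$, we have $v\ne0$.

By Lemma \ref{lem4}, $d(t)/v(t)\to\phi_\mu$ in $L^2$. So there is $T$ such that every continuous function close enough to $d(T)$ in $L^2$ has at least $N$ sign changes. Approximate $b$, boundedly and almost everywhere, by smooth functions. Approximate $v$ by multiplying it by smooth nonnegative cutoffs that vanish near $t=0$. The corresponding solutions with zero initial state are classical, and by Gronwall's inequality they converge to $d(T)$ in $L^2$ at time $T$. By Sturm's principle, they have at most $N-1$ sign changes. This is a contradiction.
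\end{proof}

\subsection{A priori estimates}

\begin{lemma}\label{lem6}
Every fast solution with $u_0\in\mathcal B_M$ satisfies $\|v\|_X\le K$ and $|u|\le K$.
\end{lemma}

\begin{proof}
Write $\bar r(t):=\bar r(u(t))$. Lemmas \ref{lem2} and \ref{lem3} give
\begin{equation}\label{rbar}
\bar r(t)\le K(1+\|u_t(t)\|_2),\qquad t>0 .
\end{equation}
Also $u(t)\to0$ in $C^1$, so $E(u(t))\to0$ for any choice of $\psi$.

\emph{Step 1: the input.} For a new parameter $\Lambda\ge1$, take $\psi(r)=(1+r/\Lambda)^{-2}$. Uniformly in $\Lambda$, we have $\rho\asymp(1+r/\Lambda)^{-2}$ and $|L^E_\xi|\le K\Lambda$. Since $sR(s)\ge0$ for large $|s|$, we also have $L^E\le K\Lambda|\xi|+K$. The initial state of a prepared solution has variation at most $|v(0)|+2M$. Integrate \eqref{diss} for prepared solutions, let $\delta\to0$, and then let $T\to\infty$. This gives
\[
\int_0^\infty\!\!\int_0^1\rho\,u_t^2\le K\Lambda(1+\|v\|_X).
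\]
If $\Lambda$ is large and $\bar r(t)\ge\Lambda$, then \eqref{rbar} gives
\[
\int_0^1\rho\,u_t^2\ge K^{-1}(\Lambda/\bar r)^2\|u_t\|_2^2\ge\Lambda^2/K.
\]
Such times therefore have measure at most $K(1+\|v\|_X)/\Lambda$. Take for $\Lambda$ a large fixed multiple of $1+\|v\|_X$. Then
\[
G(v(t))\le K\bar r(t)^2\le K(1+\|v\|_X)^2
\]
on a subset of $[0,1]$ of measure at least $1/2$. By Remez's inequality and the equivalence of norms on $X$, this subset contains a time with $|v(t)|\ge\|v\|_X/K$. Since $G(s)/s^2\to\infty$, we conclude that $\|v\|_X\le K$.

\emph{Step 2: the dissipation.} By comparison, $|u|\le K$ on a fixed interval $[0,\tau]$. By parabolic estimates, $u(\tau)$ is bounded in $C^1$. Now take $\psi=1$, so that $\rho\asymp1$ and $|L^E_\xi|\le K|\xi|$. By \eqref{diss}, the quantity $\mathcal D:=\int_\tau^\infty\|u_t\|_2^2dt$ is finite. With \eqref{rbar}, it satisfies
\[
\mathcal D\le K+K\int_\tau^\infty|\dot v|\,\bar r\,dt\le K+K\sqrt{\mathcal D}.
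\]
Thus $\mathcal D\le K$. Using \eqref{rbar} again,
\begin{equation}\label{mixed}
\int_t^{t+1}\big(\|u_t\|_2^2+\|u_x\|_\infty^2\big)\le K,\qquad t\ge\tau .
\end{equation}

\emph{Step 3: the state.} Fix $x$ and $t\ge\tau$. Choose nested intervals $I_j\ni x$ of length $h_j=4^{-j}$, with $I_0=[0,1]$. Let $\bar u_j$ be the mean of $u$ over $I_j\times[t,t+h_j^{3/2}]$. By \eqref{mixed}, the means of $|u_x|$ and $|u_t|$ over this rectangle are at most $Kh_j^{-3/4}$ and $Kh_j^{-5/4}$. Poincar\'e's inequality gives
\[
|\bar u_{j+1}-\bar u_j|\le K\big(h_j\,h_j^{-3/4}+h_j^{3/2}h_j^{-5/4}\big)\le Kh_j^{1/4}.
\]
Also $|\bar u_0|\le K$, because $u$ vanishes at $x=1$. Summing over $j$ gives $|u(x,t)|\le K$.
\end{proof}

\begin{lemma}\label{lem7}
There is $K_*$ such that every fast solution with $u_0\in\mathcal B_M$ satisfies $\|u\|_{\infty,\gamma}\le K_*$.
\end{lemma}

\begin{proof}
Apply \eqref{linest}, with $\beta=\gamma$, to a time shift of \eqref{fixed}. If the shifted solution is bounded by a small $\delta_0>0$, then $\|F(u)\|_{\infty,\gamma}\le K\delta_0^\alpha\|u\|_{\infty,\gamma}$ can be absorbed. Thus we can fix $\delta_0$ so that, for fast solutions,
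\begin{equation}\label{local}
\sup_{t\ge T}\|u(t)\|_\infty\le\delta_0\quad\Longrightarrow\quad\|u(T+t)\|_\infty\le K\delta_0e^{-\gamma t}\quad(t\ge0).
\end{equation}
By Lemma \ref{lem6}, it suffices to bound the last time at which $\|u(t)\|_\infty=\delta_0$.

Suppose that these times $T_i$ tend to infinity for some fast solutions $u_i$ starting in $\mathcal B_M$. By Lemma \ref{lem6} and parabolic estimates, a subsequence of $u_i(\cdot,T_i+\cdot)$ converges, in $C^{2,1}$ on bounded time intervals, to a bounded solution $U$ defined for all $t\in\mathbb R$. It has zero boundary values and $\|U(0)\|_\infty=\delta_0$. By \eqref{local}, $\|U(t)\|_\infty\le Ke^{-\gamma t}$ for $t\ge0$.

We claim that $z(U(t))\ge N$ for all $t$. This link between decay and sign changes is classical \cite{Henry,BF}; we include a short proof. Since $U_x$ is bounded, $U_t=AU+aU$ with $\|a(t)\|_\infty\le Ke^{-\alpha\gamma t}$ for $t\ge0$. In the norm $\|\cdot\|$ of $\langle\cdot,\cdot\rangle$, put $\hat U:=U/\|U\|$ and $D:=-\langle A\hat U,\hat U\rangle\ge\nu_1$. Then
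\[
\dot D+\|(A+D)\hat U\|^2\le\|a\|_\infty^2,\qquad\frac d{dt}\ln\|U\|=-D+\langle a\hat U,\hat U\rangle .
\]
So $U(t)$ is never zero, and $D$ has a finite limit, which is at least $\gamma$. Along a sequence of times tending to infinity, $(A+D)\hat U\to0$. Hence a subsequence of $\hat U$ converges uniformly to some $\pm e_j$ with $j\ge N+1$. Since $z(U(t))$ is nonincreasing, the claim follows.

Take $\psi=1$. By \eqref{diss}, $E(U(t))$ is nonincreasing. It is bounded and nonconstant, and it tends to $0$ at $+\infty$. So its limit at $-\infty$ is positive, and $\int_{\mathbb R}\|U_t\|_2^2dt<\infty$. Along some $t_j\to-\infty$, therefore, $U(t_j)$ converges in $C^1$ to a steady state $W$ with $W(0)=W(1)=0$ and $E(W)>0$. Then $W\ne0$, and its zeros are simple, including those at the endpoints. Hence $z(W)=z(U(t_j))\ge N$ for large $j$.

By \eqref{tall}, $z_B(W)\ge N$. Taking $j$ large and then $i$ large, we get $z_B(u_i(T_i+t_j))\ge N$ with $T_i+t_j\ge t_0$. This contradicts Lemma \ref{lem3}.
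\end{proof}

\subsection{Closing the loop}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $u_0\in\mathcal B_M$. The map $F$ is continuous from $Y_{\infty,\gamma}$ to $Y_{\infty,\gamma'}^2$, and bounded on bounded sets. By Lemma \ref{lem4},
\[
(\sigma,u)\mapsto\mathcal T(\sigma u_0,F(u)),\qquad0\le\sigma\le1,
\]
is a compact homotopy in $Y_{\infty,\gamma}$. By Lemma \ref{lem7}, its fixed points have norm at most $K_*$. At $\sigma=0$, the only fixed point is $0$, by Lemma \ref{lem5}. Its Leray--Schauder index is $1$, because $\|\mathcal T(0,F(u))\|_{\infty,\gamma}=o(\|u\|_{\infty,\gamma})$. Hence there is a fixed point at $\sigma=1$, that is, a fast solution starting at $u_0$.

Let $\mathcal F$ be the set of all fast solutions with $\|u\|_{\infty,\gamma}\le K_*$, whatever their initial state. Let $\Omega_M\supset\mathcal B_M$ be the set of their initial states. By Lemma \ref{lem5}, formula \eqref{law} defines a function on $\Omega_M$ that is Lipschitz for the $L^2$ norm and vanishes at $0$. It is bounded by $K_*$, since $v(t)=u(0,t)$ for $t>0$. If $K_1$ is its Lipschitz constant, extend it to $L^2$ by McShane's formula
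\[
w\mapsto\inf_{u_0\in\Omega_M}\big(k(u_0)+K_1\|w-u_0\|_2\big),
\]
and truncate the result to $[-K_*,K_*]$.

The set $\mathcal F$ is invariant under forward time shifts. So every $u\in\mathcal F$ satisfies $v(t)=k(u(t))$ for all $t\ge0$, and is a global closed-loop solution with a smooth input. Lemma \ref{lem5} and $\gamma\ge\gamma_0$ give \eqref{contract}.

For uniqueness, let $d$ be the difference of two closed-loop solutions on $[0,T]$ with the same initial state. The boundary heat kernel has $L^2$ norm $O(t^{-3/4})$, and $k$ is Lipschitz on $L^2$. The variation of constants formula therefore gives
\[
\|d(t)\|_2\le K\int_0^t(t-\tau)^{-3/4}\|d(\tau)\|_2\,d\tau.
\]
The singular Gronwall inequality yields $d=0$.
\end{proof}

\begin{remark}
One feedback can serve all $u_0\in H^1$ with $u_0(1)=0$ if discontinuities are allowed. For integers $M\ge1$, let $k_M$ be the feedback above. The set $\Omega_M$ is forward invariant under $k_M$, and closed in $L^2$ by Lemma \ref{lem5}. At a state $w$, apply $k_{M(w)}$, where $M(w)$ is the least $M$ with $w\in\Omega_M$. Following each law until the state first enters a set of smaller index gives a global solution. It switches fewer than $M(u_0)$ times and is $O(e^{-\gamma_0t})$. It is the only solution along which the index is piecewise constant and right continuous.
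\end{remark}

\section{The Threshold for Power Laws}\label{sec3}

We prove Theorem \ref{thm2}. We again assume $\epsilon=1$, which replaces $(\kappa,\lambda)$ by $(\kappa/\epsilon,\lambda/\epsilon)$ and preserves \eqref{threshold}.

\subsection{Counter-convection}

In case (a), Assumption \ref{ass} holds with $H=0$, and Theorem \ref{thm1} applies. The sign of $\kappa$ plays no role.

\subsection{Flow convection}\label{secflow}

In case (b), suppose first that \eqref{threshold} holds. Take $G(s)=1+\lambda|s|^{p+1}/(p+1)$ and, for large $q$,
\[
H(q)=\kappa\Big(\frac{p+1}\lambda\Big(\frac{q^2}2-1\Big)\Big)^{m/(p+1)}.
\]
Then $C=H(\sqrt{2G})$ for large $|s|$, and $qH''(q)$ is bounded at infinity. The limit of $H'$ is $0$ if $p>2m-1$, and $\kappa\sqrt{m/\lambda}$ if $p=2m-1$. So Theorem \ref{thm1} applies.

Suppose now that \eqref{threshold} fails, in case (b) or (c). After replacing $u$ by $-u$ if necessary, and writing $\kappa$ for $|\kappa|$, we have $C(s)=-\kappa|s|^m$ for $s\le0$. Let
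\[
w(x):=\big(\tfrac12(m-1)\kappa x\big)^{-1/(m-1)}.
\]
Then $w(0^+)=\infty$, $w'=-\frac\kappa2w^m$, and
\[
w''+\kappa(w^m)'=-\tfrac14m\kappa^2w^{2m-1}.
\]
If $p=2m-1$ and $m\kappa^2\ge4\lambda$, it follows that $-w$ is a subsolution. If $p<2m-1$, choose $\Gamma>0$ with
\[
\lambda(s+1)^p-\tfrac14m\kappa^2s^{2m-1}\le\Gamma\quad\text{for all }s\ge0.
\]
Since $w'<0$, the function $-w-\Gamma t$ is then a subsolution for $0\le t\le1/\Gamma$. Both subsolutions lie below any bounded solution near $x=0$. By comparison, there are $t_1,K_0>0$ such that, for every $u_0\ge0$ and every input, $u\ge-K_0$ on $[\frac12,1]\times[0,t_1]$ as long as $u$ exists.

We conclude with a localized test function, as in \cite{FCZ}. Let $\varphi=\zeta^j$, where $0\le\zeta\in C_c^\infty(\frac12,1)$, $j$ is large, and $\int\varphi=1$. Since $p>m$, Young's inequality gives
\[
|u||\varphi''|+\kappa|u|^m|\varphi'|\le\tfrac\lambda2|u|^p\varphi+K.
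\]
On the support of $\varphi$, we also have $R(u)\ge\lambda|u|^p-2\lambda K_0^p$. By Jensen's inequality, $y(t):=\int u\varphi\,dx$ satisfies
\[
\dot y=\int\big(u\varphi''-C(u)\varphi'+R(u)\varphi\big)dx\ge\frac\lambda2|y|^p-K\qquad(t\le t_1),
\]
with $K$ independent of $u_0$ and $v$. Choose $0\le u_0\in C_c^\infty(0,1)$ with $y(0)$ large. Then no input yields a solution on all of $[0,t_1]$.

\subsection{Buckmaster convection}

It remains to treat case (c) under \eqref{threshold}. We construct a steady state with infinitely many humps of unbounded height. Steady states also serve as obstructions in \cite{CT}.

In the variable $y=1-x$, steady states solve $W''-cW'+R(W)=0$, with $c=\kappa m|W|^{m-1}$. Take $W(0)=0$ and $W'(0)=\varrho_0$ large. Put
\[
q:=\sqrt{\tfrac{2\lambda}{p+1}}\,|W|^{\frac{p-1}2}W,\qquad g:=\frac{dq}{dW},\qquad(q,W')=\varrho(\sin\theta,\cos\theta).
\]
Then
\[
\varrho'=c\varrho\cos^2\theta\ge0,\qquad\theta'=g-c\sin\theta\cos\theta .
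\]
The functions $g$ and $c$ are positive multiples of $|q|^a$ and $|q|^b$, where
\[
a:=\frac{p-1}{p+1},\qquad b:=\frac{2(m-1)}{p+1},\qquad0<b\le a<1.
\]
If $b<a$, then $c|\sin\theta\cos\theta|\le K\varrho_0^{b-a}g$. If $b=a$, then $c/g=\kappa\sqrt{m/\lambda}<2$. In both cases $\theta'\asymp g$ for large $\varrho_0$. The zeros of $W$ are simple, so $\theta$ is strictly increasing, and
\[
\frac{dy}{d\theta}\asymp\varrho^{-a}|\sin\theta|^{-a},\qquad\frac{d\ln\varrho}{d\theta}\asymp\varrho^{b-a}|\sin\theta|^{b-a}\cos^2\theta .
\]
Both right-hand sides are locally integrable in $\theta$, so $\theta$ runs through $[0,\infty)$.

Let $\varrho_j$ be the value of $\varrho$ at $\theta=j\pi$. The increments $\ln(\varrho_{j+1}/\varrho_j)$ are bounded and comparable to $\varrho_j^{b-a}$. Hence $\varrho_j\to\infty$. The corresponding increment of $y$ is at most
\[
K\varrho_j^{-a}\le K\varrho_j^{-b}\ln(\varrho_{j+1}/\varrho_j)\le K\big(\varrho_j^{-b}-\varrho_{j+1}^{-b}\big).
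\]
The total length is thus at most $K\varrho_0^{-b}$, which is less than $1$ for large $\varrho_0$. Returning to $x$, we have a steady state with $W(1)=0$ and extrema of alternating signs at points $1>x_1>x_2>\dots>0$. The heights $|W(x_j)|$ increase to infinity, and we may assume that they exceed $1$.

Let $u_0$ equal $W$ on the nodal interval containing $x_1$, and $0$ elsewhere. Then $u_0\in H_0^1$. Consider any input and any $T$ up to which the solution exists. Choose $j\ge2$ so that $|W(x_j)|$ exceeds the supremum of $|u|$ up to time $T$. Along the parabolic boundary of $[x_j,1]\times[0,T]$, the function $u-W$ changes sign exactly $j-2$ times. If $\|u(T)\|_\infty<1$, then the values of $u(T)-W$ at $x_j,\dots,x_1$ alternate in sign, which gives $j-1$ sign changes. This contradicts Sturm's principle, and Theorem \ref{thm2} is proved. \qed

\section{Example}\label{sec4}

By Theorem \ref{thm2}(b), equation \eqref{example} is semiglobally stabilizable if and only if $\lambda\epsilon>1/2$. Two direct computations show where this number comes from. Along a steady state, the quantity
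\[
\mathcal P:=\epsilon W'^2-W^2W'+\tfrac\lambda2W^4\quad\text{satisfies}\quad\mathcal P'=\tfrac2\epsilon W\mathcal P .
\]
It is positive definite in $(W',W^2)$ exactly when $\lambda\epsilon>1/2$. This is the oscillatory regime of Lemma \ref{lem1}. On the other hand, $w=-2\epsilon/x$ satisfies
\[
\epsilon w''-(w^2)'+\lambda w^3=4\epsilon^2(1-2\lambda\epsilon)x^{-3}.
\]
So $w$ is a subsolution exactly when $\lambda\epsilon\le1/2$, and it then limits the effect of every negative input. The same critical constant appears in the study of open-loop boundary blow-up by Fila and Winkler \cite{FW}.

For fixed $\epsilon$, a stronger reaction can thus turn a plant that is not semiglobally stabilizable into one that is. The simulation in \cite{BKMW} uses $\lambda\epsilon=2\times10^{-6}$. For those coefficients, some smooth initial states blow up under every input. We make no claim about the particular initial state simulated there.

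\section{Conclusion}

Under Assumption \ref{ass}, we obtained semiglobal exponential stabilization of CRD PDEs, at any rate, by a bounded Lipschitz static feedback with a well-posed closed loop. For odd power reactions with positive coefficient and degree larger than that of the convection, we determined exactly when this is possible under counter-convection, flow convection and Buckmaster convection. In this range, strong nonlinear convection obstructs stabilization. We have not treated the range $p\le m$ or the convection $-(u^3)_x$. We also leave open whether one Lipschitz feedback can serve all initial states, and how to compute \eqref{law} efficiently.

\end{document}
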